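# Boundedness and Exact Bias Order of the Conventional Consensus Law under Event-Triggered Gaussian Process Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conventional consensus law has no restoring force along the agreement direction, so a constant model error drives all agents to infinity. This paper determines what happens when the error is the one produced by event-triggered Gaussian process regression. We consider scalar agents whose unknown dynamics is drawn from the prior, with a squared exponential kernel or a Matérn kernel of smoothness $\nu>1$. Each agent samples when its posterior standard deviation reaches the noise level $\sigma_n$. For every gain, the network is shown to be almost surely bounded. For connected undirected graphs, generic initial states and small noise, we then find the order in probability of the final bias from the initial average, uniformly over gains bounded away from zero. It is $\sigma_n^{1/\nu}$ for Matérn kernels. For the squared exponential kernel it is $(\log\log\sigma_n^{-1}/\log\sigma_n^{-1})^p$, where $p=1$ if every agent overshoots the average in the error-free dynamics, and $p=2$ otherwise.

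## I. Introduction

The Laplacian protocol [2] is the basic tool for average consensus in multi-agent systems (MASs). Under bounded disturbances the disagreement between the agents stays bounded [3], but their average integrates the disturbance. With independent additive noise, for instance, it performs a random walk [4]. Remedies include decreasing gains [5] and integral action [6].

When the disturbance is an unknown function of the state, it can be compensated by Gaussian process (GP) regression, with data collected by an event-trigger [7]. GP-based designs for MASs are given in [8]–[10], where the prediction error enters the analysis as a bounded input. For leaderless average consensus, such an analysis says nothing about the agreement value. Dai et al. [1] exhibit a constant prediction error that makes the conventional law diverge. In simulations of that law they also observe a bias, which they regard as hard to quantify. They therefore add an auxiliary dynamics, and obtain an error bound inversely proportional to the gain.

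However, the error of a GP model is not constant. It is a random function that is reshaped by every trigger. This raises a question which, to our knowledge, has not been studied: *does the conventional law actually run away under event-triggered learning, and if not, where does it stop?*

In this paper, we answer this question for scalar agents, with the unknown function drawn from a squared exponential (SE) prior or a Matérn prior with $\nu>1$. Theorem 1 shows that the network is almost surely bounded and takes finitely many samples. Theorem 2 gives matching upper and lower bounds on the bias for small noise and generic initial states. In that regime the bias grows with the smoothness of the prior, and a high gain does not reduce its order. The auxiliary dynamics of [1] is thus unnecessary for boundedness, but it provides an accuracy that the conventional law cannot reach.

The proofs construct barriers, an idea familiar from the pinning of interfaces in random media [11]. There the medium is fixed, whereas here it is refitted to data selected by the trajectory. We also use the Combes–Thomas conjugation argument [12], classical polynomial inequalities [13], the determinant identity behind the information gain [14], and a sampling inequality in the spirit of [15].

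## II. Problem Setting and Preliminaries

Consider $N\ge2$ agents on a connected undirected graph with Laplacian $\mathcal L$, whose smallest positive eigenvalue is $\lambda_2$. The dynamics and the conventional control law are

$$\dot x_i=h(x_i)+f(x_i)+g(x_i)u_i,\qquad u_i=-\frac1{g(x_i)}\Big(h(x_i)+\mu_i(x_i)+c\sum_{j\in\mathcal N_i}(x_i-x_j)\Big).$$

Here $h$ and $g\neq0$ are known, $c>0$ is the gain, and $\mu_i$ is the posterior mean of agent $i$ for the unknown $f$. The closed loop is

$$\dot{\boldsymbol x}=-c\mathcal L\boldsymbol x+\boldsymbol e,\qquad e_i=f(x_i)-\mu_i(x_i).\tag{1}$$

The state space of each agent is all of $\mathbb R$, so that escape is not excluded in advance. We write $\bar x(t)=N^{-1}\sum_ix_i(t)$ and $\bar x^*=\bar x(0)$.

**Assumption 1.** The function $f$ is drawn from $\mathcal{GP}(0,\kappa)$, and the agents use the kernel $\kappa$. Either $\kappa(x)=\sigma_f^2e^{-x^2/2l_0^2}$, or $\kappa$ is a Matérn kernel, with spectral density proportional to $(l_0^{-2}+\omega^2)^{-\nu-1/2}$ and $\nu>1$.

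In both cases $f$ is almost surely continuously differentiable, and $\kappa$ decays at least exponentially.

**Assumption 2.** Each agent starts without data. It records $(x_i,f(x_i)+w)$ whenever its posterior standard deviation satisfies $\sigma_i(x_i)\ge\sigma_n$. The successive noises of all agents are independent $\mathcal N(0,\sigma_n^2)$ variables, independent of $f$, and $0<\sigma_n^2<\kappa(0)$.

This is the trigger paired with the conventional law in [1, Eq. (35)], fired when the threshold is reached. We abbreviate $s=\sigma_n$.

**Assumption 3.** For all $i$, $x_i(0)\ne\bar x^*$ and $(\mathcal L\boldsymbol x(0))_i\neq0$.

This assumption excludes finitely many hyperplanes and is needed only for Theorem 2.

**Definition 1.** Let $\boldsymbol\xi(t)=e^{-\mathcal Lt}\boldsymbol x(0)$. Agent $i$ *overshoots* if $\xi_i(t)-\bar x^*$ takes both signs on $[0,\infty)$.

Overshooting depends only on the graph and the initial state.

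## III. Conventional Consensus with Event-Triggered Learning

### A. Gaussian Process Regression

Agent $i$ takes its initial sample at $x_i(0)$. Afterwards its state lies in the connected component of $\{\sigma_i<s\}$ containing $x_i(0)$, which is a bounded open interval. Every further sample is *appended* at the left or right endpoint of the current interval.

The sampling history of an agent is therefore a *word* $v$ in the letters $L,R$. The word determines the sample set $X_v$, the posterior standard deviation $\sigma_v$ and the interval $J_v\supset X_v$, none of which is random. With the Gram matrix $\mathbf K_v$, define

$$\boldsymbol\alpha(y)=(\mathbf K_v+s^2\mathbf I)^{-1}[\kappa(z-y)]_{z\in X_v},\qquad e_v(y)=f(y)-\sum_{z\in X_v}\alpha_z(y)\,(f(z)+w_z),$$

where $w_z$ is the agent's $k$-th noise if $z$ is its $k$-th sample. The realized word depends on $f$ and on the noise. For this reason, Gaussian formulas are applied only to fixed words.

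Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, and set

$$\|\phi\|_v^2=\|\phi\|_{\mathcal H}^2+s^{-2}\sum_{z\in X_v}\phi(z)^2,\qquad B_v=\{\phi\in\mathcal H:\|\phi\|_v\le1\}.$$

**Property 1.** The following statements hold for every fixed word $v$.

a) If $\mathcal T$ is a point value, a derivative value or an integral over a bounded interval, then $\mathcal Te_v$ is centered Gaussian with standard deviation $\sup_{\phi\in B_v}|\mathcal T\phi|$. In particular, $|\phi|\le\sigma_v\le s$ on $\bar J_v$ for $\phi\in B_v$.

b) We have $|\alpha_z(y)|\le\sigma_v(y)\sigma_v(z)/s^2$, and $|\phi(y)-\sum_z\alpha_z(y)\phi(z)|\le\sigma_v(y)\|\phi\|_{\mathcal H}$ for $\phi\in\mathcal H$.

c) If $v'$ arises by appending a sample $z$ with noise $w$, then $\sigma_{v'}(z)=s/\sqrt2$ and $e_{v'}(z)=(e_v(z)-w)/2$.

d) Appended samples are at least $d_s=(1-2^{-1/2})s/|\kappa''(0)|^{1/2}$ apart.

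*Proof:* The covariance of $e_v$ is $k_v(y,\cdot)=\kappa(y-\cdot)-\sum_z\alpha_z(y)\kappa(z-\cdot)$, and $k_v(y,z)=s^2\alpha_z(y)$ for $z\in X_v$. Hence $k_v$ is the reproducing kernel for $\|\cdot\|_v$, which gives a). Statement b) follows from the Cauchy–Schwarz inequality and $\|k_v(y,\cdot)\|_{\mathcal H}\le\|k_v(y,\cdot)\|_v=\sigma_v(y)$. Statement c) is the one-point update with $\sigma_v(z)=s$.

By a), $\sigma_v$ is Lipschitz with constant $|\kappa''(0)|^{1/2}$. It equals $s$ at the next sample and is at most $s/\sqrt2$ at earlier appended ones, which gives d). ∎

By d), the solution of (1) exists, without accumulation of triggers, for as long as it is bounded.

### B. Boundedness of the Closed Loop

**Theorem 1.** Let Assumptions 1 and 2 hold. For each $\delta\in(0,1)$ there is $R_\delta$, depending only on $\delta,N,\kappa,\sigma_n$, such that for every graph, gain and initial state

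$$\Pr\Big\{\min_jx_j(0)-R_\delta\le x_i(t)\le\max_jx_j(0)+R_\delta\ \text{ for all } i \text{ and } t\ge0\Big\}\ge1-\delta .$$

Almost surely, the state is bounded, finitely many samples are taken, and the state approaches the equilibrium set of the final closed loop. For the SE kernel it converges.

*Proof:* In this proof, constants depend only on $\kappa$ and $s$. We first show that for some $\gamma>0$ and all words,

$$|\alpha_z(y)|\le Ce^{-\gamma|z-y|}.\tag{2}$$

Let $\mathbf G=\mathbf K_v+s^2\mathbf I$ and $\mathbf D=\operatorname{diag}(e^{\gamma|z-y|})$. The entries of $\mathbf D\mathbf G\mathbf D^{-1}-\mathbf G$ are bounded in modulus by $|\kappa(z-z')|(e^{\gamma|z-z'|}-1)$. By Property 1d), the row and column sums of these bounds are $O(\gamma)$. For small $\gamma$, therefore, $\|\mathbf D\mathbf G^{-1}\mathbf D^{-1}\|\le2/s^2$. The vector $\mathbf D[\kappa(z-y)]_z$ has bounded Euclidean norm. Hence so does $\mathbf D\boldsymbol\alpha(y)$, and (2) follows.

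Let $\psi(x)=(1-2|x|/d_s)_+$. For $\Gamma>0$, call $y$ a *well* if

$$|f(y+x)+\Gamma\psi(x)|\le e^{\gamma|x|/2}\quad\text{for all }x\in\mathbb R .$$

The process $f$ is a Gaussian element of the separable Banach space of continuous functions that are $o(e^{\gamma|x|/2})$, with the weighted supremum norm. Its support is the closure of $\mathcal H$ [16]. This closure contains $\psi$, because the Fejér means of $\psi$ converge uniformly and, being band-limited, lie in $\mathcal H$. Thus a given point is a well with positive probability.

Since $\kappa\to0$ at infinity, $f$ is mixing. Hence $\max_jx_j(0)+d_s+\mathbb N$ almost surely contains a well. Let $y$ be the first one. The law of $y-\max_jx_j(0)$ does not depend on the initial state.

Suppose agent $i$ has the word $v$ and $y\in\bar J_v$. At most one sample has $\psi(z-y)\ne0$. It is an appended sample, so $|\alpha_z(y)|\le2^{-1/2}$ by Property 1b), c). Together with (2), this gives

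$$e_v(y)\le-(1-2^{-1/2})\Gamma+C+CZ_i,\qquad Z_i=\sum_ze^{-\gamma|z-y|}|w_z|,\tag{3}$$

where the sum runs over all samples that agent $i$ ever takes. Given $f$, the existence and location of its $k$-th sample are independent of its $k$-th noise. So $\mathbb E[Z_i\mid f]\le C$ by Property 1d). For large $\Gamma$, the bound (3) is negative for all agents with probability at least $1-CN/\Gamma$.

On this event no agent reaches $y$. Indeed, the first to do so would arrive from below with left derivative $-c\sum_{j\in\mathcal N_i}(y-x_j)+e_v(y)<0$. The same argument applies on the left. Choosing first $\Gamma$ and then $R_\delta$ proves the probability bound, and letting $\delta\to0$ gives almost sure boundedness.

A bounded trajectory has finitely many samples. After the last one, (1) is the gradient flow of $\frac c2\boldsymbol x^T\mathcal L\boldsymbol x-\sum_i\int_0^{x_i}e_{v_i}$, and LaSalle's principle applies. For the SE kernel this potential is almost surely real analytic, and bounded trajectories of analytic gradient flows converge [17]. ∎

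**Remark 1.** The network is stopped by features of $f$ that are too narrow for the trigger to resolve. Some hypothesis on the kernel is needed, as the Appendix shows.

### C. Consensus Performance Analysis

For small noise, the network stops much earlier than the preceding proof suggests. Put $\Lambda=\log(1/\sigma_n)$ and $m=\lceil\Lambda/\log\Lambda\rceil$, and define the following scales.

| Case | Sample spacing $\Delta$ | Bias $\ell$ |
|---|---|---|
| Matérn | $\sigma_n^{1/\nu}$ | $\sigma_n^{1/\nu}$ |
| SE, some agent does not overshoot | $m^{-2}$ | $m^{-2}$ |
| SE, every agent overshoots | $m^{-2}$ | $m^{-1}$ |

**Theorem 2.** Fix the kernel, the graph and the initial state, and let Assumptions 1–3 hold. For each $\delta\in(0,1)$ there is $K$ with the following property. For every $c_0>0$ there is $s_0>0$ such that, for all $\sigma_n<s_0$ and $c\ge c_0$, both statements below hold with probability at least $1-\delta$.

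a) For all $t\ge\Lambda/(c\lambda_2)$ and all $i,j$,
$$|x_i(t)-\bar x^*|\le K\ell,\qquad|x_i(t)-x_j(t)|\le2\sigma_n\Lambda^3,$$
and at most $K$ samples are taken after time $\Lambda/(c\lambda_2)$.

b) For all $i$, $\liminf_{t\to\infty}|x_i(t)-\bar x^*|\ge\ell/K$.

The proof has three parts. Lemmas 1–3 describe the error of a fixed word, Lemma 4 shows that only boundedly many words can result from the transient, and a barrier argument combines them.

We translate so that $\bar x^*=0$, and rescale time so that (1) reads $\dot{\boldsymbol x}=-\mathcal L\boldsymbol x+\boldsymbol e/c$. Agent $i$ is a *left agent* if $x_i(0)<0$, and a *right agent* otherwise. Statements about left agents have mirror images, which we use freely.

By Assumption 3, there is $t_0>0$ such that no $\dot\xi_i$ vanishes on $[0,t_0]$. Choose $d>0$ such that $|x_i(0)|\ge4d$ and $|\xi_i(t_0)-x_i(0)|\ge2d$ for all $i$, and such that every overshooting $\xi_i$ passes at least $3d$ beyond $0$. Let

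$$U=[-2d,2d],\qquad I=[\min_ix_i(0)-1,\ \max_ix_i(0)+1],\qquad D=|I|.$$

From now on, all words satisfy $X_v\subset I$. We put $I_v=\bar J_v\cap I$ and call $v$ *long* if $|I_v|\ge d$. Constants do not depend on $s$, $c$, $c_0$ or the word, and $s$ is always sufficiently small.

**Lemma 1.** Let $v$ be long and $\phi\in B_v$.

a) Within distance $\Delta$ of $I_v$ we have $|\phi'|\le Cs/\Delta$ and $\sigma_v\le Cs$. There is $a>0$ such that a sample appended to $v$ is at least $a\Delta$ away from all earlier appended samples.

b) For the SE kernel, there is a polynomial $P$ of degree at most $5m$ with $|\phi-P|+|\phi'-P'|\le s^2$ within distance $1$ of $I$. Moreover, $|\phi'(x)|\le Csm\operatorname{dist}(x,\partial I_v)^{-1/2}$ on $I_v$, and $|X_v|\le Cm\Lambda$.

*Proof:* In a) it suffices to bound $\phi'$. The other claims then follow from Property 1a) and the argument for Property 1d).

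*Matérn kernel.* Here $\|\phi\|_{\mathcal H}^2\asymp\int(1+\omega^2)^{\nu+1/2}|\hat\phi|^2$. Write $\phi=\phi_1+\phi_2$, where $\phi_1$ contains the frequencies $|\omega|\le1/\Delta$, and fix an integer $q>\nu+1/2$. Since $\Delta^\nu=s$, the Cauchy–Schwarz inequality gives

$$|\phi_2|\le Cs,\qquad|\phi_2'|\le Cs/\Delta,\qquad|\phi_1^{(q)}|\le Cs/\Delta^q .$$

A point within $\Delta$ of $I_v$ lies in an interval of length $3\Delta$ that shares a subinterval of length $\Delta$ with $I_v$. On the larger interval, a Taylor polynomial $P$ of $\phi_1$ of degree $q-1$ satisfies $|\phi-P|+\Delta|\phi'-P'|\le Cs$. On the subinterval, $|P|\le Cs$. Equivalence of norms on polynomials of fixed degree gives $|P'|\le Cs/\Delta$ on the larger interval.

*SE kernel.* Every $\phi$ with $\|\phi\|_{\mathcal H}\le1$ satisfies $|\phi^{(k)}|\le|\kappa^{(2k)}(0)|^{1/2}\le\sigma_f(\sqrt2/l_0)^k\sqrt{k!}$. Its Taylor polynomial $P$ of degree $k=5m$ at the midpoint of $I$ therefore has value and derivative errors at most $C^k/\sqrt{k!}=s^{5/2+o(1)}$.

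For $\phi\in B_v$ it follows that $|P|\le2s$ on $I_v$. A polynomial of degree $k$ bounded by $1$ on $[-1,1]$ has derivative at most $\min\{k^2,k/\sqrt{1-x^2}\}$ in modulus there, and outside it is bounded by the modulus of the Chebyshev polynomial $\mathsf T_k$ [13]. These facts give both derivative bounds, because $\mathsf T_{5m}(1+2\Delta/d)\le C$.

Finally, let $M=|X_v|$. Every sample is taken at variance at least $s^2$, so $\det(\mathbf I+s^{-2}\mathbf K_v)\ge2^M$. Conditioning $f$ on its derivatives up to order $5m$ at the midpoint splits $\mathbf K_v$ into two positive semidefinite matrices. One has rank at most $5m+1$, and the other has diagonal entries at most $s^4$. Hence

$$M\log2\le(5m+1)\log(1+M\kappa(0)/s^2)+Ms^2 .$$

Since $M\le C/s$ by Property 1d), we obtain $M\le Cm\Lambda$. ∎

Every sample in $[-3d,3d]$ is appended to a long word, so the samples of an agent in this interval are $a\Delta$-separated. The next lemma gives the converse bound on gaps, and a lower bound on the influence of the noise.

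**Lemma 2.** There is a constant $A$ with the following properties. Let $v$ be a word of a left agent, $b=\max X_v$, and $y\in U\cap I_v$.

a) We have $y<b+A\Delta$. Every closed subinterval of $U\cap I_v$ of length $A\Delta$ contains a sample.

b) We have $\sum_z\alpha_z(y)^2\ge1/(CQ)$, where $Q=1$ for the Matérn kernel and $Q=1+\sqrt{(b-y)_+/\Delta}$ for the SE kernel.

*Proof:* For b) it suffices, by Property 1b) and the Cauchy–Schwarz inequality, to find $\phi$ with

$$\phi(y)\ge1,\qquad s\|\phi\|_{\mathcal H}\le\tfrac12,\qquad\sum_z\phi(z)^2\le CQ.\tag{4}$$

*Matérn kernel.* Let $\phi=\chi((\cdot-y)/(A\Delta))$, where $\chi$ is smooth, supported in $(-1,1)$, and $\chi(0)=1$. Then $\|\phi\|_{\mathcal H}\le C(A\Delta)^{-\nu}\le1/(2s)$ for a large constant $A$, and separation gives (4). If $y\ge b+A\Delta$, then $\phi$ vanishes on $X_v$. This gives $\sigma_v(y)\ge2s$, a contradiction.

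*SE kernel.* Take $y_0\le b^*$ in $I$ with $b^*\ge b$ and $|y_0-y|\le A\Delta$. Write the points of $[b^*-D,b^*]\supset X_v$ as $x=b^*-D\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and let $\theta_0$ correspond to $y_0$. Define

$$P(x)=F(\theta-\theta_0)+F(\theta+\theta_0),\qquad F(\theta)=\frac{\sin^2(m\theta/2)}{m^2\sin^2(\theta/2)} .$$

This is a polynomial in $x$ of degree less than $m$. It satisfies $P(y_0)\ge1$ and $0\le P\le C(1+m|\theta-\theta_0|)^{-2}$.

Samples farther than $d/2$ from $y_0$ contribute at most $C|X_v|m^{-4}\le1$ to $\sum_zP(z)^2$. For $j\ge0$, the set $\{j\le m|\theta-\theta_0|<j+1\}$ consists of at most two $x$-intervals of length at most $C(m\theta_0+j+1)\Delta$. It therefore contains at most $C(m\theta_0+j+1)$ of the remaining samples. Summing over $j$ gives

$$\sum_zP(z)^2\le C(1+m\theta_0)\le C\big(1+\sqrt{(b^*-y_0)/\Delta}\big),\tag{5}$$

with constants independent of $A$.

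Let $\phi(x)=P(x)e^{-(x-y)^2/2l_0^2}$ and $P=\sum_kp_k(x-y)^k$. The explicit orthonormal basis of $\mathcal H$ [18] gives $\|\phi\|_{\mathcal H}^2=\sigma_f^{-2}\sum_kp_k^2l_0^{2k}k!$. As $P$ is bounded on an interval of length $D$ within distance $1$ of $y$, its Chebyshev expansion gives $|p_k|\le C^m$. Hence $s\|\phi\|_{\mathcal H}\le sC^m\sqrt{m!}=s^{1/2+o(1)}$. The choice $y_0=y$, $b^*=\max\{b,y\}$ proves (4).

If $y\ge b+A\Delta$, choose instead $y_0=b^*=y-A\Delta$. Then $s\|\phi\|_v\le C$ by (5), and

$$P(x)=\frac{2(\mathsf T_m(\omega)-1)}{m^2(\omega-1)},\qquad \omega=1+\frac{2(x-b^*)}D .$$

All derivatives of $\mathsf T_m$ at $1$ are nonnegative, and $\mathsf T_m''(1)=m^2(m^2-1)/3$. Thus $\phi(y)\ge A/(2D)$. For large $A$ this gives the contradiction $\sigma_v(y)>s$.

*Gaps.* For either kernel, suppose $[y-A\Delta,y]\subset U\cap I_v$ contains no sample. Let $v'$ be the shortest prefix of $v$ with $y\in I_{v'}$. All samples of $v'$ lie below $y$, hence below $y-A\Delta$. This contradicts the first claim of a) for $v'$. ∎

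**Lemma 3.** Let $\phi\in B_v$.

a) Let $W\subset U\cap I_v$ be an interval of length at least $C_0\Delta$, for a suitable constant $C_0$. For the SE kernel, assume also that $\operatorname{dist}(W,\partial I_v)\ge|W|/2$. Then $\int_W\phi^2\le C\Delta s^2$. Consequently, the mean of $e_v$ over $W$ has standard deviation at most $Cs\sqrt{\Delta/|W|}$.

b) For the SE kernel and $U\subset I_v$, we have $|\phi'|\le Cs\sqrt m$ on $[-d/2,d/2]$.

*Proof:* Recall that $\sum_z\phi(z)^2\le s^2$. For the SE kernel, divide $W$ into blocks of length between $A\Delta$ and $2A\Delta$. Each contains a sample, so Lemma 1b) gives

$$\int_W\phi^2\le C\Delta s^2+C\Delta^2|W|\sup_W|\phi'|^2\le C\Delta s^2 .$$

For the Matérn kernel, use blocks $V$ of length between $2qA\Delta$ and $4qA\Delta$. Each contains $q$ separated samples. Let $\varepsilon_V$ be the uniform distance on $V$ between $\phi$ and the Taylor polynomial of $\phi_1$ of degree $q-1$ at an endpoint. Lagrange interpolation gives $\sup_V\phi^2\le C\sum_{z\in V}\phi(z)^2+C\varepsilon_V^2$. By the one-dimensional Sobolev inequality, Taylor's formula and Plancherel's theorem,

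$$\sum_V\varepsilon_V^2\le C\int_{\mathbb R}\Big(\Delta^{-1}\phi_2^2+\Delta(\phi_2')^2+\Delta^{2q-1}(\phi_1^{(q)})^2\Big)\le C\Delta^{2\nu}=Cs^2 .$$

Summing over the blocks proves the integral bound. The claim on the mean follows from Property 1a).

For b), apply a) to $W=[-d,d]$. The polynomial of Lemma 1b) then satisfies $\int_WP^2\le C\Delta s^2$. The $j$-th orthonormal Legendre polynomial of $W$ has derivative $O(j)$ on $[-d/2,d/2]$. Expanding $P$ in this basis gives $|P'|^2\le Cm^3\Delta s^2=Cms^2$ there. ∎

We now turn to the transient. Put $T=\Lambda/\lambda_2$ and $r=s\Lambda^3$. Note that $r=o(\Delta)$, which for the Matérn kernel uses $\nu>1$.

**Lemma 4.** There are deterministic sets $\mathcal U_i$ of at most $4^N$ words with the following properties.

a) For $u\in\mathcal U_i$, the interval $J_u$ meets $[-r,r]$. If $i$ overshoots, then $U\subset J_u$. If $i$ is a left agent that does not overshoot, then $\max X_u\le r$.

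b) With probability $1-o(1)$, uniformly in $c\ge c_0$, the following holds for all $i$. The word of agent $i$ at time $T$ lies in $\mathcal U_i$, and $|x_i(T)|\le r$. Moreover, $|x_i-\bar x|\le r$ from time $T$ on, for as long as $|\bar x|\le d$.

*Proof:* Call a continuous path from $x_i(0)$ *admissible* if, on its interval of definition,

- it is monotone in the direction of $\xi_i$ on $[0,t_0]$,
- it is within $r/2$ of $\xi_i$ on $[0,T]$,
- it stays in $U$ after $T$.

Let $\mathcal U_i$ be the set of words generated by admissible paths at time $T$. Since $|\xi_i(T)|\le Cs$, statement a) follows from the choice of $d$.

To count these words, note that $\dot\xi_i$ is a nonzero combination of at most $N-1$ real exponentials. Thus $[0,T]$ splits into at most $N-1$ intervals on which $\xi_i$ is monotone. Consider one of them, say $[t',t'']$, on which $\xi_i$ increases.

If $t'=0$, no left sample is appended. Otherwise $t'>t_0$, so the word is already long, and every left sample lies within $r/2$ of $\xi_i(t')$. By Lemma 1a) there is at most one. It precedes all right samples, because the path cannot descend by more than $r<d$.

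The interval therefore contributes $R^k$ or $LR^k$. In either case, $k$ is determined by the maximum of the path, which is within $r/2$ of $\xi_i(t'')$. By separation, $k$ has at most two values. Each interval thus allows at most four continuations, so $|\mathcal U_i|\le4^N$.

After $T$, an admissible path of a left agent appends only $R$, and that of a right agent only $L$. Every shorter admissible path extends admissibly to time $T$. By Property 1d), admissible paths hence generate at most $C/s$ words in total.

With probability $1-o(1)$, all these words satisfy

$$|e_v|\le s\Lambda\quad\text{on }I_v .\tag{6}$$

Indeed, $\mathbb E\|e_v'\|_{L^2(I)}^2\le C$, so all of them satisfy $\|e_v'\|_{L^2(I)}\le1/s$ with probability $1-O(s)$. Then $e_v$ changes by at most $s$ over a distance $s^4$. On grids of mesh $s^4$ in the intervals $I_v$, some value exceeds $s(\Lambda-1)$ in modulus with probability at most $Cs^{-5}e^{-(\Lambda-1)^2/2}$.

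While $\|\boldsymbol e\|_\infty\le s\Lambda$, variation of constants gives

$$\|\boldsymbol x-\boldsymbol\xi\|_\infty\le Ts\Lambda/c_0=o(r),\qquad\|\dot{\boldsymbol x}-\dot{\boldsymbol\xi}\|_\infty=o(1)\qquad(t\le T),$$

$$\|\boldsymbol x-\bar x\mathbf 1\|_2\le Ce^{-\lambda_2t}+\sqrt Ns\Lambda/(c_0\lambda_2)=o(r)\qquad(t\ge T).$$

If the actual paths are admissible up to some time, then (6) bounds $\boldsymbol e$ slightly beyond it. These estimates then extend admissibility, provided the time is at most $T$ or $|\bar x|\le d$. Since admissibility is a closed condition, b) follows by continuation. ∎

*Proof of Theorem 2:* Put $\zeta=s\sqrt{\Delta/\ell}$, so that $\zeta=s$ if $\ell=\Delta$ and $\zeta=s/\sqrt m$ otherwise.

For a left agent, let $\mathcal C_i$ consist of the words $uR^k$, with $u\in\mathcal U_i$ and $k\ge0$, whose last $k$ samples lie in $U$. For a right agent use $uL^k$. Let $\mathcal C_i(H)$ be the subset in which those samples lie in $[-H\ell,H\ell]$. If $i$ overshoots, then $\mathcal C_i=\mathcal U_i$. If it does not, then $\ell=\Delta$. In both cases $|\mathcal C_i(H)|\le C(1+H)$.

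For a tuple of words $\boldsymbol v$, write $S_{\boldsymbol v}=\sum_ie_{v_i}$. The noise of any one agent $p$ is independent of everything else in this sum, so

$$\operatorname{Var}S_{\boldsymbol v}(y)\ge s^2\sum_{z\in X_{v_p}}\alpha_z(y)^2 .\tag{7}$$

Since $\mathbf 1^T\mathcal L=0$, the current words satisfy $Nc\,\dot{\bar x}=\sum_ie_{v_i}(x_i)$. For fixed $H,\varepsilon>0$, we claim that with probability $1-o(1)$,

$$|Nc\,\dot{\bar x}-S_{\boldsymbol v}(y)|\le\varepsilon\zeta\quad\text{whenever }|y-\bar x|\le2r,\tag{8}$$

from time $T$ on and for as long as $|\bar x|\le H\ell$. Indeed, by Lemma 4 the words then lie in $\mathcal C_i(H+1)$, and $|e_v(x_i)-e_v(y)|\le\sqrt{3r}\,\|e_v'\|_{L^2}$. Here the norm is over the points of $[-(H+1)\ell,(H+1)\ell]$ within $\Delta$ of $I_v$. For each of the boundedly many words, Lemma 1a) bounds the expectation of the right side by $C_Hs\sqrt{r\ell}/\Delta=o(\zeta)$.

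Steps 1 and 2 construct barriers for $\bar x$. The parameters $H$ and $\varepsilon\le 1$ are fixed afterwards.

**Step 1: an upper barrier when some left agent $p$ does not overshoot.** Here $\ell=\Delta$ and $\zeta=s$. Fix $u\in\mathcal U_p$ and an integer $n$. For $k\le n$, let $b_k$ and $w_k$ be the location and noise of the last sample of $uR^k$. By Lemmas 1, 2 and 4,

$$-r<b_1\le r+A\Delta,\qquad a\Delta\le b_{k+1}-b_k\le A\Delta .$$

For $j\neq p$, let $Y_{j,k}$ be the maximum of $|e_v(b_k)|$ over all $v\in\mathcal C_j$ with $\operatorname{dist}(b_k,I_v)\le\Delta$, or zero if there is none. These words form at most $4^N$ deterministic nested sequences. Along each, the posterior mean at $b_k$ is a martingale, and the first posterior variance is at most $Cs^2$ by Lemma 1a). Doob's inequality gives $\mathbb EY_{j,k}\le Cs$. Hence

$$Z_k=|e_{uR^{k-1}}(b_k)|+2\sum_{j\ne p}Y_{j,k}+2s$$

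satisfies $\mathbb EZ_k\le Cs$, with $C$ independent of $k$ and $n$.

The variable $Z_k$ is determined by $f$, the other agents' noises, and the noises of $p$ before $w_k$. For $B>0$, either at least $n/2$ of the $Z_k$ exceed $Bs$, or at least $n/2$ do not. Markov's inequality and successive conditioning give

$$\Pr\{w_k\le Z_k\text{ for all }k\le n\}\le2C/B+\Phi(B)^{n/2},$$

where $\Phi$ is the standard normal distribution function. Choose $B$ and then $n$ large. With probability at least $1-\delta/4$, every $u\in\mathcal U_p$ then has an index $k\le n$ with $w_k>Z_k$.

Take this index for the realized $u$. By Property 1c), $S_{\boldsymbol v}(b_k)<-s$ whenever $v_p=uR^k$ and every other $v_j\in\mathcal C_j$ has $\operatorname{dist}(b_k,I_{v_j})\le\Delta$.

We have $\bar x(T)\le x_p(T)+r<b_1+r$. Suppose $\bar x$ reaches $b_k+2r$ for a first time. Shortly before, $x_p>b_k$, and $x_p$ has not exceeded $b_k+3r<b_k+a\Delta$ since time $T$. So $v_p=uR^k$, and (8) gives $\dot{\bar x}<0$, a contradiction. Thus $\bar x$ stays below $(H_1-1)\ell$, where $H_1=nA+2$.

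**Step 2: a lower barrier when all right agents overshoot.** If some left agent does not overshoot, call it $p$ and take $H_1$ from Step 1. Otherwise let $p$ be any left agent and $H_1=1$. In both cases, the tuple of words stays in $\prod_i\mathcal C_i(H_1)$.

Fix such a tuple and let $W=[-2\tau\ell,-\tau\ell]$, with a large constant $\tau\ge H_1$. By Lemma 4a), every $I_{v_i}$ contains $[-2d,-r]$, so Lemma 3a) applies. The mean of $S_{\boldsymbol v}$ over $W$ therefore has standard deviation at most $C\zeta\tau^{-1/2}$.

On the other hand, (7) and Lemma 2b) show that at each point of $W$ the standard deviation is at least $\zeta'=\zeta\tau^{-1/4}/C$. For the SE kernel this uses $Q\le C\sqrt\tau$ if $p$ does not overshoot, and $Q\le Cm$ if all agents overshoot. So the mean has standard deviation at most $\eta^2\zeta'$, with $\eta=C\tau^{-1/8}$.

The mean is below $-\eta\zeta'$ with probability at most $\eta$. If it is not, and if $\max_WS_{\boldsymbol v}<\eta\zeta'$, then the mean of $|S_{\boldsymbol v}|$ is at most $3\eta\zeta'$. In that case $|S_{\boldsymbol v}|\le6\eta\zeta'$ on at least half of $W$. At a given point this inequality has probability at most $5\eta$, so it holds on half of $W$ with probability at most $10\eta$. Hence

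$$\Pr\{\max_WS_{\boldsymbol v}<\eta\zeta'\}\le11\eta .$$

For large $\tau$, with probability at least $1-\delta/4$, every tuple has a point $y_{\boldsymbol v}\in W$ with $S_{\boldsymbol v}(y_{\boldsymbol v})\ge\eta\zeta'$.

No sample is taken while $-d\le\bar x\le-2r$. A descent of $\bar x$ from $-2r$ to $-2\tau\ell$ would therefore take place under one tuple $\boldsymbol v$, and would reach $y_{\boldsymbol v}$ from above. This contradicts (8) when $\varepsilon<\eta\zeta'/\zeta$, a positive constant. Thus $\bar x$ stays above $-2\tau\ell$.

**Step 3: the upper bound.** On each side, one of Steps 1 and 2 or its mirror image applies. The constants of Step 1 do not depend on the opposite barrier, and those of Step 2 depend only on those of Step 1. Now fix $H$ so that both barriers lie in $[-H\ell,H\ell]$, and fix $\varepsilon$ small enough for both.

Considering the first time either barrier is reached gives $|\bar x|\le H\ell$ for all $t\ge T$, with probability at least $1-\delta/2-o(1)$. Together with Lemma 4 and the separation of samples, this proves a).

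**Step 4: the lower bound.** After a reflection if necessary, there is a left agent $p$ such that either $p$ does not overshoot or all agents do. For each $\boldsymbol v\in\prod_i\mathcal C_i(H+1)$, (7) and Lemma 2b) show that $S_{\boldsymbol v}(-r)$ has standard deviation at least $\zeta/C_H$.

Let $0<\vartheta<1/4$. On $[-2\vartheta\ell,2\vartheta\ell]$, each $e_{v_i}'$ has standard deviation at most $C\zeta/\ell$. This follows from Lemma 1a) if $\ell=\Delta$, and from Lemma 3b) otherwise. By the bound on the Gaussian density and Markov's inequality, with probability at least $1-C_H\sqrt\vartheta$ all tuples satisfy

$$|S_{\boldsymbol v}(-r)|\ge2\sqrt\vartheta\,\zeta,\qquad\sum_i\int_{-2\vartheta\ell}^{2\vartheta\ell}|e_{v_i}'|\le\sqrt\vartheta\,\zeta .$$

Choose $\vartheta$ so that this probability is at least $1-\delta/4$.

After the last trigger the tuple is constant. Whenever $|\bar x|\le\vartheta\ell$, the quantity $Nc\,\dot{\bar x}$ then has the sign of $S_{\boldsymbol v}(-r)$ and modulus at least $\sqrt\vartheta\,\zeta$. So $\bar x$ can cross $[-\vartheta\ell,\vartheta\ell]$ at most once more, and cannot remain in it. Since $r=o(\ell)$, eventually $|x_i|\ge\vartheta\ell/2$ for all $i$. This proves b). The total failure probability is at most $3\delta/4+o(1)$. ∎

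**Remark 2.** The constant $K$ does not depend on the gain. At a fixed small noise level, the lower bound therefore persists as $c\to\infty$. In contrast, the bound for the controller with auxiliary dynamics in [1, Theorem 1] is proportional to $1/c$.

**Remark 3.** The bias is set by the distance over which the summed prediction error changes sign. Smoother priors make this distance longer. For the SE kernel, the condition $\ell\asymp\epsilon$ requires $\log(1/\sigma_n)\asymp\epsilon^{-1/2}\log(1/\epsilon)$, or $\log(1/\sigma_n)\asymp\epsilon^{-1}\log(1/\epsilon)$ if every agent overshoots.

## IV. Examples

Two examples show that both SE regimes of Theorem 2 occur.

### A. A Network without Overshoot

Take the four-agent ring and the initial state $\boldsymbol x(0)=[-0.52,\,0.15,\,-0.06,\,-0.71]^T$ used in [1]. Then

$$\boldsymbol\xi(t)-\bar x^*\mathbf 1=e^{-2t}[-0.23,\,0.43,\,0.23,\,-0.43]^T-0.005\,e^{-4t}[1,-1,1,-1]^T .$$

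Assumption 3 holds and no agent overshoots. For $f$ drawn from the SE prior, the bias has order $m^{-2}$ as $\sigma_n\to0$.

### B. A Network in Which Every Agent Overshoots

On a path of eight agents, the nonconstant Laplacian eigenvectors are $[\cos(k\pi(2j-1)/16)]_{j=1}^8$ for $k=1,\dots,7$. They have distinct eigenvalues and no zero entry. Superpose them with amplitudes so separated that each mode dominates all coordinates at some time.

If the seven signs are independent and uniform, a given agent has the same sign at all seven times with probability $2^{-6}$. Since $8\cdot2^{-6}<1$, some choice of signs makes every agent overshoot. This property is open, so the order $m^{-1}$ occurs on a set of initial states of positive measure.

## V. Conclusion

For scalar agents whose unknown dynamics is drawn from an SE prior or a Matérn prior with $\nu>1$, the conventional consensus law with a variance trigger is almost surely bounded. For generic initial states and small noise, its bias has been determined up to constants that do not depend on the gain. These constants depend on the kernel, the network, the initial state and the confidence level, and they have not been optimized. The barriers rely on the order of the real line, so vector-valued agents are not covered. Neither are fixed deterministic functions $f$.

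## Appendix

We show that Theorem 1 fails for the constant kernel $\kappa\equiv\sigma_f^2>\sigma_n^2$. Here $f$ is a random constant. After the initial sample, the posterior standard deviation is below $\sigma_n$ everywhere, so no further trigger occurs. Agent $i$ is left with the constant error

$$e_i=\frac{\sigma_n^2f-\sigma_f^2w_i}{\sigma_f^2+\sigma_n^2}.$$

Almost surely $\sum_ie_i\neq0$, and $\bar x(t)=\bar x^*+tN^{-1}\sum_ie_i$ diverges. This realizes the mechanism of the example in [1, Appendix] with an actual GP model. Theorem 1 shows that under Assumptions 1 and 2 such divergence has probability zero.

## References

[1] X. Dai, Z. Yang, M. Xu, F. Liu, G. Hattab and S. Hirche, "Decentralized event-triggered online learning for safe consensus of multi-agent systems with Gaussian process regression," arXiv:2402.03174, 2024.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, 2004.

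[3] G. Shi and K. H. Johansson, "Multi-agent robust consensus: Convergence analysis and application," arXiv:1108.3226.

[4] L. Xiao, S. Boyd and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, 2007.

[5] M. Huang and J. H. Manton, "Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior," *SIAM J. Control Optim.*, 2009.

[6] T. Yucelen and M. Egerstedt, "Distributed control of multiagent systems under unknown persistent disturbances," arXiv:1310.3489.

[7] J. Umlauft and S. Hirche, "Feedback linearization based on Gaussian processes with event-triggered online learning," arXiv:1911.06565.

[8] Z. Yang et al., "Distributed learning consensus control for unknown nonlinear multi-agent systems based on Gaussian processes," arXiv:2103.15929.

[9] X. Dai et al., "Cooperative online learning for multi-agent system control via Gaussian processes with event-triggered mechanism," arXiv:2304.05138.

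[10] X. Dai, Z. Yang, W. Ren and S. Hirche, "Asynchronous cooperative online learning for multi-robot control under computational delays," arXiv:2608.29562, 2026.

[11] N. Dirr, P. W. Dondl and M. Scheutzow, "Pinning of interfaces in random media," *Interfaces Free Bound.*, 2011.

[12] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, 1973.

[13] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[14] N. Srinivas, A. Krause, S. Kakade and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[15] H. Wendland and C. Rieger, "Approximate interpolation with applications to selecting smoothing parameters," *Numer. Math.*, 2005.

[16] V. I. Bogachev, *Gaussian Measures*. American Mathematical Society, 1998.

[17] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Bologna, 1984.

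[18] I. Steinwart, D. Hush and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, 2006.
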